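\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{Def}{Definition}
\newtheorem{Col}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\one}{\mathbf{1}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}

\title{The Price of Irreversible Observation for No-Regret Learning\\ in Network Zero-Sum Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a two-person zero-sum game, vanishing average regret forces the time-averaged strategies to equilibrium. Huang, Lei and Hong raised the question of whether this survives when each player is a network of agents, each observing its own weighted average of the opposing agents. We show that, for fixed observation weights, the answer is governed by the reversibility of the Markov chain $P$ that these weights form. For costs in $[-1,1]$, the duality gap that vanishing regret guarantees for the best pair of time-averaged observations is exactly $\iota(P)$, the least $\ell_1$ violation of detailed balance. Our main result is that standard algorithms can lose this much, up to a constant. For every irreducible, irreversible $P$ with distinct rows, we construct a matrix game in which Hedge, follow the regularized leader, fictitious play and entropic mirror descent, run without a consensus step from an open set of initial conditions, keep a gap of at least $c\,\iota(P)$ with high probability. The constant $c$ is uniform over compact sets of irreducible chains with distinct rows, and the example survives a small strongly convex-strongly concave perturbation.
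\end{abstract}

\section{INTRODUCTION}
No-regret algorithms solve two-person zero-sum games because of a cancellation. When the two regrets are added, the realized costs drop out, and what remains bounds the duality gap of the time-averaged strategies \cite{fs99}. The argument uses nothing else about the algorithms, so any regret bound becomes a rate of convergence to the set of Nash equilibria (NE).

In a network zero-sum game \cite{gc13,lou16}, each player is a group of agents. An agent sees only a weighted average of some opposing agents, which we call its \emph{view}. Huang, Lei and Hong \cite{hlh22} measure each agent's regret against its view, and prove regret bounds for a distributed stochastic mirror descent (D-SMD) method. They raise the question of whether no-regret learning still yields a NE, and observe that the realized costs no longer cancel \cite[Sections 1 and 5.1]{hlh22}. They prove convergence of D-SMD by a separate argument, which uses its consensus step.

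In this paper we determine how far that convergence result extends to other no-regret methods. Throughout, the observation weights are fixed in time. They form the transition matrix $P$ of a Markov chain on the agents, and the relevant quantity is how far this chain is from being reversible.

\subsection{Contributions}
We define an irreversibility index $\iota(P)\in[0,2]$ by a linear program. For irreducible $P$, it vanishes exactly when $P$ is reversible.
\begin{itemize}
\item {\it The exact guarantee given by regret}: For convex-concave costs in $[-1,1]$, vanishing average regret implies that the best pair of time-averaged views has asymptotic gap at most $\iota(P)$. For every $P$ this value is attained by a play with bounded regret (Theorem \ref{thm:exact}).
\item {\it A matching lower bound for standard algorithms}: Let $P$ be irreducible and irreversible, with distinct rows. We construct one matrix game in which all mean-based learners without a consensus step keep a gap of order $\iota(P)$, with high probability, from an open set of initial conditions (Theorem \ref{thm:main}). This is our main result. It holds although every agent receives unbiased gradients of the whole cost function.
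\item {\it A characterization}: For irreducible $P$ with distinct rows, the time-averaged views of Hedge approach equilibrium in every matrix game, from every initial condition, if and only if $P$ is reversible (Corollary \ref{col:dich}).
\end{itemize}
Thus the convergence theorems of \cite{hlh22} do not extend to no-regret learning in general, even for strongly convex-strongly concave costs. The consensus step of D-SMD cannot be dropped in general, even when all teammates have the same cost. The longer proofs are in the appendix.

\subsection{Related Work}
Two lines of work are close to ours.

{\bf Convergence in zero-sum networks.} The methods of \cite{gc13,lou16,hlhsc21,hlh22} for two-network games all drive teammates to consensus. Without consensus, no-regret learning reaches equilibrium in zero-sum polymatrix games \cite{dp09,cd11,ccdp16}. Skoulakis et al.\ \cite{sk21} treat games that become zero-sum after the players' payoffs are rescaled. For bilinear costs and reversible $P$, our agents play such a game, and our upper bound adapts the cancellation used in these papers. Ewerhart and Valkanova \cite{ev20} extend Robinson's theorem \cite{r51} on fictitious play to zero-sum networks. They also treat strategically zero-sum edges, under acyclicity or a condition on payoffs. Hussain et al.\ \cite{hbp23} give upper bounds for Q-learning in games close to zero-sum networks. For a different class of directed network games, Bayer et al.\ \cite{bks21} study best responses under a condition on the weights that is analogous to reversibility. What we add is the converse direction, with a lower bound of the right order.

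{\bf Cycling of learning dynamics.} Shapley \cite{s64} and Jordan \cite{j93} gave games in which fictitious play cycles with geometrically growing periods; see also \cite{gh95}. Daskalakis et al.\ \cite{dfppv10} proved non-convergence of the averages of multiplicative weights in Shapley's game. Our cycle is of the same type. Those examples, however, concern particular games on particular interaction graphs. Here the weights are prescribed and may be arbitrarily close to reversible. Moreover, every edge carries the \emph{same} zero-sum game, so any agent is free to copy any teammate. To prevent copying we use Brier's scoring rule \cite{b50}. Our class of learners is a variant of the mean-based algorithms of Braverman et al.\ \cite{bmsw18}.

\section{Preliminaries \& Problem Formulation}
{\bf Notations.} The all-ones vector is $\one$, and $1\{\cdot\}$ is an indicator. For matrices, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms. Row $v$ of $P$ is $P_v$.

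\subsection{Two-Network Zero-Sum Game}
The networks $\Sigma_1,\Sigma_2$ have disjoint finite agent sets $\V_1,\V_2$ and compact convex strategy sets $X_1,X_2$. We write $i$ for an agent in $\V_1$, $j$ for an agent in $\V_2$, and $v,w$ for agents in $\V=\V_1\cup\V_2$. Network $\Sigma_1$ minimizes, and $\Sigma_2$ maximizes, a continuous convex-concave cost $U$. The gap function
\[\delta(x,y)=\max_{y'\in X_2}U(x,y')-\min_{x'\in X_1}U(x',y)\]
is nonnegative and vanishes exactly at the NE.

An \emph{observation matrix} is a row-stochastic matrix $P$ on $\V$ with $P_{vw}=0$ whenever $v$ and $w$ are in the same network. It collects the weights $w_{12,ij}$ of \cite{hlh22} for both directions. At time $t$, agent $v$ plays $x_v(t)$ and has the view $u_v(t)=\sum_wP_{vw}x_w(t)$. An irreducible $P$ is \emph{reversible} if its stationary vector $\pi$ satisfies $\pi_vP_{vw}=\pi_wP_{wv}$ for all $v,w$. The two networks have equal stationary mass, and we normalize $\pi$ to have mass $1$ on each.

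\begin{Def}
For $p\in\mathbb{R}^{\V}$, let $B(p)$ be the $\V_1\times\V_2$ matrix with entries $p_iP_{ij}-p_jP_{ji}$. The irreversibility index of $P$ is
\begin{equation}\label{eq:iota}
\iota(P)=\min\Big\{\|B(p)\|_1:\ p\ge0,\ \sum_ip_i=\sum_jp_j=1\Big\}.
\end{equation}
\end{Def}
If $B(p)=0$, then $p$ is stationary. Hence an irreducible $P$ has $\iota(P)=0$ if and only if it is reversible, and the minimizer is then $\pi$. Equal weights on the neighbors in a connected undirected bipartite graph give a reversible $P$. The model of \cite{hlh22} does not require reversibility.

\subsection{No-Regret Learning}
Fix deterministic weights $\alpha(t)\in(0,1]$ with $A_T:=\sum_{t=0}^{T-1}\alpha(t)\to\infty$. Put $\hat x_v(T)=A_T^{-1}\sum_{t<T}\alpha(t)x_v(t)$, and define $\hat u_v(T)$ in the same way.
\begin{Def}
The regrets of the agents $i\in\V_1$ and $j\in\V_2$ are
\begin{align*}
R_i(T)&=\max_{x\in X_1}\sum_{t<T}\alpha(t)\big[U(x_i(t),u_i(t))-U(x,u_i(t))\big],\\
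R_j(T)&=\max_{y\in X_2}\sum_{t<T}\alpha(t)\big[U(u_j(t),y)-U(u_j(t),x_j(t))\big].
\end{align*}
\end{Def}
For $\alpha\equiv1$, the pseudo regret of \cite{hlh22} is at most $\E R_v(T)$, with equality for deterministic play. General weights cover the step-size weighted averages used there.

\section{Mean-Based Learning without Consensus}
In this section $X_1,X_2$ are simplices and $U$ is continuously differentiable. Agent $v$ keeps a vector of scores, one for each action. Starting from a given $Z_v(0)$, it updates
\begin{equation}\label{eq:score}
Z_v(t+1)=Z_v(t)-\alpha(t)\big(g_v(t)+\xi_v(t)\big),
\end{equation}
where $g_i(t)=\nabla_1U(x_i(t),u_i(t))$, $g_j(t)=-\nabla_2U(u_j(t),x_j(t))$, and $\xi_v(t)$ is noise. Let $\mathcal F_t$ be the history up to and including the choice of the strategies $x_v(t)$.

\begin{assumption}\label{asm:noise}
There is $\nu\ge0$ such that $\E[\xi_v(t)\mid\mathcal F_t]=0$ and $\E[\|\xi_v(t)\|_\infty^2\mid\mathcal F_t]\le\nu^2$ for all $v,t$.
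\end{assumption}

\begin{Def}
Let $\beta(t)=o(A_t)$ be a deterministic sequence. The play is mean-based with slack $\beta$ if
\[\max_aZ_{v,a}(t)-\langle Z_v(t),x_v(t)\rangle\le\beta(t)\qquad\text{for all }v,t.\]
\end{Def}
Different agents may use different rules. In each example below, the slack does not depend on the initial scores.

\begin{example}\label{ex:ftrl}
Follow the regularized leader takes $\alpha\equiv1$ and maximizes $\langle Z_v(t),x\rangle-\sqrt{t+1}\,\psi(x)$, where $\psi$ is continuous and strongly convex. The entropy gives Hedge. The slack is $\sqrt{t+1}\,(\max\psi-\min\psi)$.
\end{example}
\begin{example}\label{ex:md}
Consider entropic D-SMD \cite[Algorithm 1]{hlh22} with all local costs equal to $\pm U$ and with the consensus step removed, that is, $W_1(t)=I$ and $W_2(t)=I$. It plays $x_v(t)\propto\exp Z_v(t)$. The slack is the logarithm of the number of actions. Open sets of initial scores give open sets of interior initial strategies.
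\end{example}
\begin{example}
Fictitious play in a matrix game has $\alpha\equiv1$ and $\beta\equiv0$, under any tie-breaking rule.
\end{example}
Under Assumption \ref{asm:noise}, the standard regret bounds \cite{n09,ss12} hold for any fixed initial scores and any opponents. They give $\E R_v(T)\le O(\sqrt T)$ in Example \ref{ex:ftrl}. In Example \ref{ex:md} they give $\E R_v(T)\le O(1+\sum_{t<T}\alpha(t)^2)$, which is $o(A_T)$ when $\alpha(t)\to0$.

\section{What Regret Guarantees}
The results of this section make no assumption on how the strategies are generated.

\subsection{Convex-Concave Case}
\begin{thm}\label{thm:exact}
Let $P$ be an observation matrix, and let $p$ attain the minimum in \eqref{eq:iota}.
\begin{enumerate}
\item[(a)] If $|U|\le1$, then every play satisfies
\[\sum_{i,j}p_ip_j\,\delta(\hat u_j(T),\hat u_i(T))\le\iota(P)+\frac1{A_T}\sum_vp_vR_v(T).\]
\item[(b)] Let $\alpha\equiv1$. There are a matrix game with entries in $[-1,1]$ and a periodic play such that $\sup_TR_v(T)<\infty$ for all $v$, while for all $i,j$ and $T\ge1$,
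\[\delta(\hat u_j(T),\hat u_i(T))\ge\iota(P)\quad\text{and}\quad\delta(\hat x_i(T),\hat x_j(T))\ge\iota(P).\]
\end{enumerate}
\end{thm}
The play in (b) can be produced by no-regret algorithms: each agent follows it as long as its regret stays below the bound, and otherwise switches to Hedge.

Part (a) has to be stated for views. Take $U(x,y)=xy$ on $[-1,1]^2$, two minimizers playing $1$ and $-1$, and one maximizer that observes their mean and plays $0$. Here $P$ is reversible and all regrets vanish, yet neither minimizer plays an optimal strategy.

\subsection{Strictly Convex-Strictly Concave Case}
Under strict convexity, reversibility also controls the individual agents.
\begin{Col}\label{col:strict}
Let $P$ be irreducible and reversible, and let $U$ be strictly convex-strictly concave with NE $(x^*,y^*)$. If $\E R_v(T)\le o(A_T)$ for all $v$, then $\E\|\hat x_i(T)-x^*\|\to0$ and $\E\|\hat x_j(T)-y^*\|\to0$ for all $i,j$.
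\end{Col}

\section{Lower Bound for Mean-Based Learning}
The play in Theorem \ref{thm:exact}(b) follows a coordinated script, so one might hope that natural algorithms do better. The next theorem shows that, when the agents have distinct observation weights, they gain at most a constant factor in the worst case.

\begin{thm}\label{thm:main}
Let $\PP$ be a compact set of irreducible observation matrices on $\V$, each with pairwise distinct rows. There is $c=c(\PP)>0$ such that, for every irreversible $P\in\PP$, there are a matrix $Q$ with entries in $[-1,1]$ and a number $\mu_0>0$ with the following property. Let
\[U(x,y)=x^TQy+\frac\mu2\big(\|x\|_2^2-\|y\|_2^2\big),\qquad0\le\mu\le\mu_0 .\]
For all weights $\alpha$, every slack $\beta$, every $\nu\ge0$ and every $\varepsilon_0>0$, there is a nonempty open set of initial scores from which any mean-based play with slack $\beta$, under Assumption \ref{asm:noise}, satisfies
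\begin{equation}\label{eq:fail}
\liminf_{T\to\infty}\ \min_{i,j}\ \min\big\{\delta(\hat x_i(T),\hat x_j(T)),\ \delta(\hat u_j(T),\hat u_i(T))\big\}\ \ge\ c\,\iota(P)
\end{equation}
with probability at least $1-\varepsilon_0$.
\end{thm}
One may take $\PP=\{P\}$. The uniformity of $c$ shows that the linear dependence on $\iota(P)$ in Theorem \ref{thm:exact}(a) is sharp for Hedge as $P$ approaches an irreducible reversible chain with distinct rows.

An action in our game consists of a \emph{label}, which names an agent, and a \emph{phase} on a long cycle. The payoff has three parts. The first rewards being slightly ahead in phase; it is designed so that differences between the agents' switching times do not grow. The second is a scoring rule, under which each agent strictly prefers its own label. The third uses the labels to give \emph{every} agent a positive gain against its own view. This is where irreversibility is needed, and it makes the lengths of the phases grow geometrically.

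\begin{remark}\label{rem:gauss}
Suppose that the first noise vector $(\xi_v(0))_v$ has an everywhere positive conditional density, as independent Gaussian noise does. Then $(Z_v(1))_v$ enters any nonempty open set with positive probability. Applying Theorem \ref{thm:main} from time $1$ shows that \eqref{eq:fail} holds with positive probability from \emph{every} initial condition, including the uniform one.
\end{remark}

\begin{Col}\label{col:dich}
Let $P$ be irreducible with pairwise distinct rows, and let Assumption \ref{asm:noise} hold. Suppose that the agents follow Example \ref{ex:ftrl}, or Example \ref{ex:md} with $\alpha(t)\to0$. The following are equivalent.
\begin{enumerate}
\item[(i)] $P$ is reversible.
\item[(ii)] In every matrix game and from all initial scores, $\E\,\delta(\hat u_j(T),\hat u_i(T))\to0$ for all $i,j$.
\item[(iii)] In every smooth strongly convex-strongly concave game on simplices and from all initial scores, $(\hat x_i(T),\hat x_j(T))$ converges in mean to the NE for all $i,j$.
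\end{enumerate}
\end{Col}
\begin{proof}
Under (i), the regret bounds give (ii) by Theorem \ref{thm:exact}(a) with $p=\pi>0$, and they give (iii) by Corollary \ref{col:strict}. If (i) fails, Theorem \ref{thm:main} and Fatou's lemma contradict (ii) for $\mu=0$ and (iii) for $\mu=\mu_0$.
\end{proof}

\section{A Four-Agent Example}
Let each network have two agents, with
\[(P_{ij})=\begin{pmatrix}1-a_1&a_1\\a_1&1-a_1\end{pmatrix},\qquad(P_{ji})=\begin{pmatrix}1-a_2&a_2\\a_2&1-a_2\end{pmatrix},\qquad a_1,a_2\in[0.1,0.4].\]
Every agent observes both opponents, and $P$ is doubly stochastic. By symmetry and convexity, the uniform $p$ is optimal in \eqref{eq:iota}, so $\iota(P)=2|a_1-a_2|$. These matrices form a set $\PP$ as in Theorem \ref{thm:main}.

Run Hedge with exact gradients, and consider the asymptotic gap of the time-averaged views. By Theorems \ref{thm:exact} and \ref{thm:main}, its supremum over initial scores and matrix games with entries in $[-1,1]$ is $\Theta(|a_1-a_2|)$, with absolute constants. Thus any mismatch between the two networks' weights destroys the convergence guarantee.

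\section{Conclusion and Future Work}
For fixed observation weights, we found the exact gap that vanishing regret guarantees for the best pair of views. For irreducible chains with distinct rows, we showed that standard learners without consensus can suffer a gap of the same order.

Several questions remain. The number of actions in our game depends on $P$, and we have not determined the worst gap for a given number of actions. The probability in Remark \ref{rem:gauss} may be very small. Finally, Theorem \ref{thm:main} does not cover repeated rows or time-varying weights.

\section*{Appendix}
\noindent{\bf Proof of Theorem \ref{thm:exact}.} (a) Put $C_{ij}=A_T^{-1}\sum_{t<T}\alpha(t)U(x_i(t),x_j(t))\in[-1,1]$. For every $x$, concavity in the second argument and the definition of $R_i$ give
\[U(x,\hat u_i)\ge\frac1{A_T}\sum_{t<T}\alpha(t)U(x_i(t),u_i(t))-\frac{R_i}{A_T}\ge\sum_jP_{ij}C_{ij}-\frac{R_i}{A_T}.\]
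Likewise $U(\hat u_j,y)\le\sum_iP_{ji}C_{ij}+R_j/A_T$ for every $y$. The weighted sum of the gaps is therefore at most $-\langle B(p),C\rangle+\sum_vp_vR_v/A_T$, and $-\langle B(p),C\rangle\le\iota(P)$.

(b) We may assume $\iota=\iota(P)>0$. By the minimax theorem,
\[\iota=\max_{\|C\|_\infty\le1}(\ell_+-\ell_-),\qquad\ell_-=\max_i\sum_jP_{ij}C_{ij},\quad\ell_+=\min_j\sum_iP_{ji}C_{ij}.\]
Fix a maximizer $C$, put $\ell=(\ell_-+\ell_+)/2$, and take an integer $N\ge4/\iota$. Network $\Sigma_l$ has the actions $\V_l\times\mathbb Z_N$ and one more action $*$. The costs are
\[U((i,k),(j,k))=C_{ij},\qquad U(*,(j,k))=\ell_-,\qquad U((i,k),*)=\ell_+,\]
and $\ell$ in all other cases. Agent $v$ plays $(v,t\bmod N)$.

Agent $i$ pays at most $\ell_-$ per round. The action $*$ would cost $\ell_-$ per round, and any other fixed action would cost at least $N\ell-2\ge N\ell_-$ per period. Hence $R_i(T)\le2N$, and symmetrically $R_j(T)\le2N$. If $x$ and $y$ put no mass on $*$, deviating to $*$ shows that $\delta(x,y)\ge\ell_+-\ell_-=\iota$. \qed

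\medskip
\noindent{\bf Proof of Corollary \ref{col:strict}.} For a profile $(x_v)_v$ with views $(u_v)_v$, let
\[\Psi=\sum_i\pi_i[U(x_i,u_i)-U(x^*,u_i)]+\sum_j\pi_j[U(u_j,y^*)-U(u_j,x_j)].\]
Put $U^*=U(x^*,y^*)$. By detailed balance,
\begin{align*}
\Psi&=\sum_i\pi_i\Big[U(x_i,u_i)-\sum_jP_{ij}U(x_i,x_j)\Big]+\sum_j\pi_j\Big[\sum_iP_{ji}U(x_i,x_j)-U(u_j,x_j)\Big]\\
&\quad+\sum_i\pi_i[U^*-U(x^*,u_i)]+\sum_j\pi_j[U(u_j,y^*)-U^*].
\end{align*}
All brackets are nonnegative. If $\Psi=0$, strictness gives $u_i=y^*$, $u_j=x^*$, and $x_w=u_v$ whenever $P_{vw}>0$. Every agent is observed by someone, so every agent then plays its equilibrium strategy. By compactness, for each $\varepsilon>0$ there is $K_\varepsilon$ such that every agent is within $\varepsilon+K_\varepsilon\Psi$ of that strategy. Along the play, $\sum_{t<T}\alpha(t)\Psi(t)\le\sum_v\pi_vR_v(T)$. Averaging and taking expectations proves the claim. \qed

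\medskip
The rest of the appendix proves Theorem \ref{thm:main}. From now on $P\in\PP$ is irreversible and $\iota=\iota(P)$.

\begin{lem}\label{lem:C}
There is $K_0=K_0(\PP)$ such that, for every $f\in\mathbb R^{\V}$, there are numbers $C_{vw}=-C_{wv}$, indexed by agents of opposite networks, with $\sum_wP_{vw}C_{vw}=f_v$ for all $v$ and $\|C\|_\infty\le K_0\|f\|_\infty/\iota$.
\end{lem}
\begin{proof}
The adjoint of $(C_{ij})\mapsto(\sum_wP_{vw}C_{vw})_v$ is $B$. The image of the unit cube thus has support function $\|B(p)\|_1$, and it suffices to show $\iota\|p\|_1\le K_0\|B(p)\|_1$ for all $p\in\mathbb R^{\V}$.

Write $p=s\pi+p'$ with $\one^Tp'=0$. By irreducibility and compactness, there is $K=K(\PP)$ with
\[\|p'\|_1\le K\|(I-P)^Tp'\|_1=K\|(I-P)^Tp\|_1\le2K\|B(p)\|_1.\]
The last step uses $((I-P)^Tp)_w=\sum_v(p_wP_{wv}-p_vP_{vw})$. Also $|s|\iota\le\|B(s\pi)\|_1\le\|B(p)\|_1+\|p'\|_1$. Since $\iota\le2$, we get $\iota\|p\|_1\le2|s|\iota+2\|p'\|_1\le(2+8K)\|B(p)\|_1$.
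\end{proof}

\noindent{\bf The game with infinitely many phases.} We use parameters $q\in(\frac12,1)$, $\sigma\in(0,\frac14]$ and $\kappa\in(0,\frac12]$. They will be fixed in this order and will depend only on $\PP$. Put $\lambda=1+\kappa\iota\in(1,2]$ and $d=1-1/\lambda$. Define an odd function on $\mathbb Z$ by
\[h(m)=\frac{q^m-2^{-m}}{q-1/2}\quad(m\ge0),\qquad\text{so that}\quad h(1)=1,\quad\sum_{m\ge1}h(m)\zeta^m=\frac{\zeta}{(1-q\zeta)(1-\zeta/2)}.\]
Let $H_\lambda=\sum_{m\ge1}h(m)\lambda^{-m}$, and note that $H_1=2/(1-q)>4$. Brier's score $S_{vw}=2P_{vw}-\|P_v\|_2^2$ lies in $[-1,1]$. For $v,v'$ in the same network it satisfies
\begin{equation}\label{eq:brier}
\sum_wP_{vw}S_{v'w}=\|P_v\|_2^2-\|P_v-P_{v'}\|_2^2 .
\end{equation}
Take $C$ from Lemma \ref{lem:C} with
\begin{equation}\label{eq:f}
f_v=\lambda(\lambda-1)\big(H_\lambda+\sigma\lambda^{-2}\|P_v\|_2^2\big),\qquad\text{so that}\quad\|C\|_\infty\le2K_0(H_1+1)\kappa .
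\end{equation}
For $v,w$ in opposite networks and $k,n\in\mathbb Z$, the gain of the action $(v,k)$ against the action $(w,n)$ is $\gamma_{vw}(k-n)$, where
\[\gamma_{vw}(m)=h(m)+C_{vw}1\{|m|\le1\}+\sigma S_{vw}1\{m=2\}-\sigma S_{wv}1\{m=-2\}.\]
This game is zero-sum, because $\gamma_{wv}(-m)=-\gamma_{vw}(m)$.

A \emph{schedule} is a nondecreasing sequence $(s^k)_{k\in\mathbb Z}$ in $\mathbb R^{\V}$ that tends to $0$ as $k\to-\infty$. It prescribes that agent $w$ plays $(w,k)$ during the time interval $[s_w^{k-1},s_w^k)$. Let $L_w^n(\tau)$ be the time that $w$ spends in phase $n$ before time $\tau$. For agent $v$, the score of the action $(v',k)$ is
\[Y_v^s(v',k;\tau)=\sum_wP_{vw}\sum_n\gamma_{v'w}(k-n)L_w^n(\tau).\]
Define matrices $D(m)$ by $D_{vw}(m)=P_{vw}(\gamma_{vw}(m+1)-\gamma_{vw}(m))$. Then $D(-1)=D(0)=P$. So if every agent is in phase $k$ or $k+1$ at time $\tau$,
\begin{equation}\label{eq:switch}
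Y_v^s(v,k+1;\tau)-Y_v^s(v,k;\tau)=\tau-F_v^k,\qquad F^k:=Ps^{k-1}-\sum_{m\ge1}D(m)\big(s^{k-m}-s^{k-m-1}\big).
\end{equation}
This identity does not depend on how each $w$ divides the time $\tau-s_w^{k-1}$ between the phases $k$ and $k+1$.

The \emph{regular schedule} is $s^k=\lambda^k\one$. It satisfies $F^k=s^k$. To see this, put $\bar\gamma(m)=\sum_wP_{vw}\gamma_{vw}(m)$. At $\tau=\lambda^k$, the left side of \eqref{eq:switch} is $d\lambda^k$ times
\[\sum_{m\ge0}\lambda^{-m}\big(\bar\gamma(m+1)-\bar\gamma(m)\big)=(\lambda-1)\Big(H_\lambda+\frac{f_v}\lambda+\frac{\sigma\|P_v\|_2^2}{\lambda^2}\Big)-f_v,\]
which is zero by \eqref{eq:f}. The next lemma shows that errors in the switching times are amplified only in the direction of a common rescaling of time.

\begin{lem}\label{lem:stab}
One can fix $q$ and $\sigma$, depending only on $\PP$, such that the following holds for all $\kappa$ below a threshold depending only on $\PP$. There are a row vector $r$ and a constant $K$, which may depend on $P$ and $\kappa$, such that if
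\[s^k=\lambda^k\one,\quad\Lambda_k=\lambda^k\quad(k\le0),\qquad s^k=F^k+e^k,\quad\Lambda_k=\lambda\Lambda_{k-1}+re^k\quad(k\ge1),\]
then $\|s^k-\Lambda_k\one\|_\infty\le K\sum_{n=1}^k\|e^n\|_\infty$ for all $k\ge1$.
\end{lem}
\begin{proof}
The regular schedule solves the recursion with $e=0$. Hence, as formal power series,
\[\Theta(\zeta)\sum_{k\ge1}(s^k-\lambda^k\one)\zeta^k=\sum_{k\ge1}e^k\zeta^k,\qquad\Theta(\zeta)=I-P+(1-\zeta)\sum_{m\ge0}D(m)\zeta^m .\]
The function $\Theta$ is analytic for $|\zeta|<1/q$, with $\Theta(0)=I$ and $\Theta(1)\one=\Theta(1/\lambda)\one=0$. Omitting the terms with $C$ and $\sigma$ gives
\[\Theta_0(\zeta)=I-P+\frac{(1-\zeta)^2}{(1-q\zeta)(1-\zeta/2)}\,P .\]
In the variable $z=1/\zeta$, the zeros of $\det\Theta_0$ in this disk are the roots with $|z|>q$ of the monic quadratics
\[\chi_\theta(z)=(1-\theta)(z-q)(z-\tfrac12)+\theta(z-1)^2,\]
where $\theta$ runs over the eigenvalues of $P$ with multiplicity.

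The eigenvalue $\theta=1$ is simple and gives a double root at $z=1$. The other eigenvalues of the matrices in $\PP$ lie in a compact subset of $\{|\theta|\le1\}\setminus\{1\}$. For such $\theta$ and $q=1$, the roots are $1$ and $(1+\theta)/2$, and the second is uniformly inside the unit disk. By the implicit function theorem, for $q$ near $1$ the first root is $q+O((1-q)^2)$, uniformly in $\theta$. We can therefore fix $q<1$ and $\varrho\in(1,1/q)$ such that, for every matrix in $\PP$, the only zero of $\det\Theta_0$ in $|\zeta|\le\varrho$ is the double zero at $1$. By compactness, $|\det\Theta_0|$ is bounded below on $|\zeta|=\varrho$, uniformly over $\PP$.

By \eqref{eq:f}, $\Theta-\Theta_0$ is a polynomial of degree at most $3$ with coefficients $O(\sigma+\kappa)$, uniformly over $\PP$. For small $\sigma$ and $\kappa$, Rouch\'e's theorem shows that $\det\Theta$ has exactly two zeros in $|\zeta|\le\varrho$. They must be $1$ and $1/\lambda$, so both are simple. In particular $\ker\Theta(1/\lambda)$ is spanned by $\one$, and it contains the columns of the residue of $\Theta^{-1}$ at $1/\lambda$. Thus
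\[\Theta(\zeta)^{-1}=\frac{\one r}{1-\lambda\zeta}+\frac{E}{1-\zeta}+(\text{a function analytic on }|\zeta|\le\varrho)\]
for a real row vector $r$ and a matrix $E$. The $k$th Taylor coefficient of $\Theta^{-1}$ is then $\lambda^k\one r+O(1)$. Since $\Lambda_k=\lambda^k+\sum_{n=1}^k\lambda^{k-n}re^n$, the claim follows.
\end{proof}

\begin{lem}\label{lem:margin}
One can fix $\kappa$, depending only on $\PP$, such that Lemma \ref{lem:stab} applies and the regular schedule has the following properties for all $k$ and $v$.
\begin{enumerate}
\item[(a)] There is $b=b(P)>0$ such that, for $\tau\in[\lambda^{k-3/4},\lambda^{k+1/2}]$, every action other than $(v,k)$ and $(v,k+1)$ trails the better of these two in $Y_v^s$ by at least $b\tau$.
\item[(b)] For $\tau\in[\lambda^{k-1},\lambda^k]$ and every opponent $w$, we have $\sum_n\gamma_{vw}(k-n)L_w^n(\tau)\ge3d\tau$.
\end{enumerate}
\end{lem}
\begin{proof}
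Shifting all phases by one multiplies times and scores by $\lambda$. So we first consider phase $0$, and write $\tau=1/\lambda+\phi d$ with $\phi\in[0,1]$. Then
\[\frac{Y_v^s(v',n;\tau)}d=\sum_wP_{vw}\Big[\phi\,\gamma_{v'w}(n)+\sum_{m\ge1}\lambda^{-m}\gamma_{v'w}(n+m)\Big].\]
The contribution of $h$ is $\Phi_n=\phi h(n)+\sum_{m\ge1}\lambda^{-m}h(n+m)$. We have $\Phi_0=H_\lambda$, $\Phi_{\pm1}\le H_1$, and $\Phi_n\le H_1-1$ for $n\ge2$. For $n\le-2$, dropping all negative terms except the one with $h(-1)$ gives $\Phi_n\le\lambda^n(H_\lambda-\lambda)\le H_1-1$.

In absolute value, $C$ contributes at most $3\|C\|_\infty$ and $S$ at most $2\sigma\le\frac12$. For $|n|\le1$, the contribution of $S$ is exactly $\sigma\lambda^{n-2}$ times \eqref{eq:brier}.

Let $\rho\in(0,2]$ be the least squared Euclidean distance between two rows of a matrix in $\PP$. As $\kappa\to0$, uniformly over $\PP$, $n$ and $\phi$,
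\[\frac{Y_v^s(v',n;\tau)}d\ \begin{cases}=H_1+\sigma\|P_v\|_2^2+o(1),&(v',n)=(v,0),\\ \le H_1+\sigma\|P_v\|_2^2-\sigma\rho+o(1),&v'\ne v,\ |n|\le1,\\ \le H_1-\frac12+o(1),&|n|\ge2.\end{cases}\]
For small $\kappa$, the actions in the last two cases trail $(v,0)$ by at least $\sigma\rho d/2\ge\sigma\rho d\tau/2$. By \eqref{eq:switch}, $(v,-1)$ trails $(v,0)$ by $\tau-1/\lambda$, and $(v,1)$ trails it by $1-\tau$. Applying these facts in the phases $k$ and $k+1$ gives (a) with $b=\min\{\sigma\rho d/2,\,1-\lambda^{-1/4}\}$.

The sum in (b) is at least $d\lambda^k(H_\lambda-3\|C\|_\infty-\sigma)$. Since $H_1>4$, this is at least $3d\tau$ for small $\kappa$.
\end{proof}

\noindent{\bf The finite game.} For an integer $M\ge4$, put $N=2M+1$ and give $\Sigma_l$ the actions $\V_l\times\mathbb Z_N$. The gain of $(v,k)$ against $(w,n)$ is
\[G((v,k),(w,n))=\gamma_{vw}(m),\qquad m\equiv k-n\pmod N,\quad|m|\le M .\]
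This game is zero-sum, and $|G|\le G_0$ for a constant $G_0=G_0(\PP)$ that does not depend on $M$. We extend $G$ linearly in its second argument, and phases are reduced modulo $N$ whenever they refer to this game. The next lemma shows that approximate best responses cannot leave the cycle.

\begin{lem}\label{lem:trap}
There are $M$ and $\eta>0$, depending on $P$, with the following property. Let $x_w(\tau)$, $\tau>0$, be measurable mixed strategies that follow the regular schedule on $(0,\sqrt\lambda)$. Put $m_w(\tau)=\int_0^\tau x_w$ and $Y_v(a;\tau)=\sum_wP_{vw}G(a,m_w(\tau))$. Suppose that
\begin{equation}\label{eq:abr}
\max_aY_v(a;\tau)-\langle Y_v(\cdot\,;\tau),x_v(\tau)\rangle\le\eta\tau\qquad\text{for all }v\text{ and }\tau\ge\sqrt\lambda .
\end{equation}
Then for each $\tau\ge\sqrt\lambda$ there is a phase $n$ such that $G((v,n),m_w(\tau))\ge2d\tau$ for all $v,w$ in opposite networks.
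\end{lem}
\begin{proof}
We choose a small $\varepsilon>0$, then a large $M$, and then a small $\eta\le\varepsilon$. Constants in $O(\cdot)$ may depend on $P,q,\sigma,\kappa$, but not on $\varepsilon,M,\eta$ or the stage $k$.

Starting from $s^n=\lambda^n\one$ for $n\le0$, we construct effective switching times $s^1,s^2,\dots$. Let $e^n=s^n-F^n$, which is zero for $n\le0$, and let $\Lambda_n$ be as in Lemma \ref{lem:stab}. Put $\tau_n=\lambda^{3/2}\Lambda_{n-1}$, so that $\tau_0=\sqrt\lambda$. The induction hypothesis at stage $k$ has two parts.
\begin{enumerate}
\item[(I)] For $1\le n\le k$ and all $w$, we have $s_w^n\in[\tau_{n-1},\tau_n]$ and $\|e^n\|_\infty\le\varepsilon\Lambda_{n-1}$.
\item[(II)] Each $m_w(\tau_k)$ is within $4\eta\tau_k/b$ in $\ell_1$ of the measure with mass $s_w^n-s_w^{n-1}$ on $(w,n)$ for $n\le k$ and mass $\tau_k-s_w^k$ on $(w,k+1)$.
\end{enumerate}
Both hold at stage $0$. Assume them at stage $k-1$, and write $\Lambda=\Lambda_{k-1}$ and $J=[\tau_{k-1},\tau_k]$.

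\emph{Step 1: the past is nearly regular.} For $n\le k-1$ we have $\Lambda_n/\Lambda_{n-1}=\lambda+O(\varepsilon)\ge\sqrt\lambda$. Lemma \ref{lem:stab} then gives $\|s^n-\Lambda_n\one\|_\infty=O(\varepsilon)\Lambda_n$. Define the \emph{reference schedule} $\bar s^n=\Lambda\lambda^{n-k+1}\one$, a rescaled copy of the regular one. Since $\Lambda_n-\Lambda\lambda^{n-k+1}=-\sum_{l=n+1}^{k-1}\lambda^{n-l}re^l$, summing geometric series yields
\begin{equation}\label{eq:past}
\sum_{n\le k-1}\|s^n-\bar s^n\|_\infty=O(\varepsilon)\Lambda .
\end{equation}
The vector $F^k$ is linear in the past switching times, with bounded coefficients. Hence $F_v^k=(\lambda+O(\varepsilon))\Lambda$. Also $\tau_{k-1}=(\sqrt\lambda+O(\varepsilon))\Lambda$. For small $\varepsilon$ we obtain $F_v^k\in J\subset[\lambda^{1/4}\Lambda,\lambda^{3/2}\Lambda]$, so Lemma \ref{lem:margin}(a) applies to the reference schedule throughout $J$.

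\emph{Step 2: reduction modulo $N$ is harmless.} Consider a measure of mass $O(\Lambda)$ on the actions $(w,n)$, $n\le k+1$, that agrees with $s$ or with $\bar s$ on the phases $n\le k-1$. Its mass on the phases $n\le k-M/4$ is $O(\lambda^{-M/8})\Lambda$. Represent each action of the finite game as $(v',n')$ with $|n'-k|\le M$. For $k-M/4<n\le k+1$, the numbers $G((v',n'),(w,n))$ and $\gamma_{v'w}(n'-n)$ are either equal or both $O(q^{M/2})$. The gains of $(v',n')$ against the measure in the two games therefore differ by at most $\omega\Lambda$, where $\omega=O(\lambda^{-M/8}+q^{M/2})$. We take $M$ so large that $\omega\le\varepsilon/32$.

\emph{Step 3: the next switch is on time.} Call $(v,k)$ and $(v,k+1)$ the \emph{due} actions of $v$. Let $\bar m_w(\tau)$ be the cumulative play of $w$ under the reference schedule. We claim that
\begin{equation}\label{eq:close}
\|m_w(\tau)-\bar m_w(\tau)\|_1=O(\varepsilon)\Lambda\qquad\text{for all }w\text{ and }\tau\in J .
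\end{equation}
At $\tau=\tau_{k-1}$ this follows from (II) and \eqref{eq:past}. At any $\tau\in J$ where it holds, Lemma \ref{lem:margin}(a) and Step 2 show that every action that is not due trails the better due action in $Y_v$ by $(b-O(\varepsilon))\tau\ge3b\tau/4$.

Let $\tau'$ be the largest time in $J$ such that the weaker margin $b\tau/2$ holds for all $v$ throughout $[\tau_{k-1},\tau']$. We prove \eqref{eq:close} on this interval, with a constant independent of $\tau'$. Continuity of $Y_v$ then forces $\tau'=\tau_k$.

On $[\tau_{k-1},\tau']$, condition \eqref{eq:abr} implies that each agent puts mass at most $2\eta/b$ outside its due actions. Let $x_w^k$ denote the mass that $x_w$ puts on $(w,k)$. Let $\tilde m_w(\tau)$ be the measure of total mass $\tau$ that agrees with $s$ on the phases $n\le k-1$, gives $(w,k)$ the mass
\[\tau_{k-1}-s_w^{k-1}+\int_{\tau_{k-1}}^\tau x_w^k,\]
and gives the remainder to $(w,k+1)$. By (II),
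\begin{equation}\label{eq:tilde}
\|m_w(\tau)-\tilde m_w(\tau)\|_1\le4\eta\tau/b .
\end{equation}
Identity \eqref{eq:switch} applies to the measures $\tilde m_w(\tau)$. With Step 2, and for small $\eta$, it gives
\[\big|Y_v((v,k+1);\tau)-Y_v((v,k);\tau)-(\tau-F_v^k)\big|\le(2\omega+O(\eta))\Lambda\le\varepsilon\Lambda/8 .\]
If $|\tau-F_v^k|\ge\varepsilon\Lambda/4$, the difference of the two scores thus has the sign of $\tau-F_v^k$ and size at least $\varepsilon\Lambda/8$. By \eqref{eq:abr}, the worse due action then has mass $O(\eta/\varepsilon)$. So, for small $\eta$,
\begin{equation}\label{eq:ontime}
\int_{\tau_{k-1}}^{\tau'}\big|x_v^k(\tau)-1\{\tau<F_v^k\}\big|\,\mathrm d\tau\le\frac{\varepsilon\Lambda}2+O(\eta/\varepsilon)\Lambda\le\varepsilon\Lambda .
\end{equation}
The mass that $\tilde m_w(\tau)$ assigns to phase $k$ is therefore $\min\{\tau,\lambda\Lambda\}-\Lambda+O(\varepsilon)\Lambda$, which is the reference value up to $O(\varepsilon)\Lambda$. Together with \eqref{eq:past} and \eqref{eq:tilde}, this proves \eqref{eq:close} on $[\tau_{k-1},\tau']$. Hence $\tau'=\tau_k$.

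\emph{Step 4: conclusion.} Define $s_w^k=\tau_{k-1}+\int_Jx_w^k$. Then \eqref{eq:ontime} gives (I) and \eqref{eq:tilde} gives (II) at stage $k$. This completes the induction, and $\tau_k\to\infty$. For $\tau\in J$, let $n\in\{k,k+1\}$ be the phase of the reference schedule at time $\tau$. Lemma \ref{lem:margin}(b), Step 2 and \eqref{eq:close} give $G((v,n),m_w(\tau))\ge(3d-O(\varepsilon))\tau\ge2d\tau$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:main}.} Take $M$ and $\eta$ from Lemma \ref{lem:trap}. For an action $a$ of $\Sigma_1$ and an action $a'$ of $\Sigma_2$, put $Q_{aa'}=-G(a,a')/G_0$. Let $\eta'=\eta/(9G_0)$ and $\mu_0=\min\{\eta',d/G_0\}$. For agents of either network,
\[-g_v(t)=G(\cdot,u_v(t))/G_0-\mu x_v(t).\]

We embed the play in continuous time. Fix a large $\tau_*$. On $(0,\tau_*)$, use the regular schedule stretched by the factor $\tau_*/\sqrt\lambda$. On $[\tau_*+A_t,\tau_*+A_{t+1})$, let agent $v$ play $x_v(t)$. Define $m_w$ and $Y_v$ as in Lemma \ref{lem:trap}. That lemma is invariant under rescaling of time, so it applies with $\tau_*$ in place of $\sqrt\lambda$. The open set of initial scores is
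\[\big\|Z_v(0)-Y_v(\cdot\,;\tau_*)/G_0\big\|_\infty<\eta'\tau_*\qquad(v\in\V).\]
Since $\beta(t)=o(A_t)$, we can take $\tau_*$ so large that $\max\{1,\beta(t)\}\le\eta'(\tau_*+A_t)$ for all $t$.

We next bound the noise. For a square-integrable real martingale with $\mathcal M_0=0$ and positive nondecreasing constants $b_t$, the H\'ajek--R\'enyi--Chow inequality \cite{c60} states that
\[\mathbb P\big(\exists t:\ |\mathcal M_t|>b_t\big)\le\sum_{t\ge1}\E(\mathcal M_t-\mathcal M_{t-1})^2/b_t^2 .\]
Apply it to one coordinate of $\sum_{s<t}\alpha(s)\xi_v(s)$, with $b_t=\eta'(\tau_*+A_t)$. Since $\alpha\le1$, the right side is at most
\[\frac{\nu^2}{\eta'^2}\sum_{t\ge0}\frac{\alpha(t)}{(\tau_*+A_{t+1})^2}\le\frac{\nu^2}{\eta'^2\tau_*}.\]
There are finitely many agents and coordinates. So for large $\tau_*$, with probability at least $1-\varepsilon_0$, we have $\|\sum_{s<t}\alpha(s)\xi_v(s)\|_\infty\le\eta'(\tau_*+A_t)$ for all $v,t$.

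On this event, for $\tau\in[\tau_*+A_t,\tau_*+A_{t+1})$, the update \eqref{eq:score} gives
\[\big\|Z_v(t)-Y_v(\cdot\,;\tau)/G_0\big\|_\infty\le\eta'\tau_*+\eta'(\tau_*+A_t)+\mu A_t+1\le4\eta'\tau .\]
Since the play is mean-based, the left side of \eqref{eq:abr} is at most $G_0(\beta(t)+8\eta'\tau)\le\eta\tau$. Lemma \ref{lem:trap} therefore applies.

As $T\to\infty$, the difference between $m_w(\tau_*+A_T)/(\tau_*+A_T)$ and $\hat x_w(T)$ tends to zero. Hence each network has one action, depending on $T$, that gains at least $2d-o(1)$ under $G$ against every opposing average $\hat x_w(T)$. It gains the same against every convex combination of these averages. So the gap of $x^TQy$ is at least $4d/G_0-o(1)$ at each of the pairs in \eqref{eq:fail}.

The quadratic term of $U$ has absolute value at most $\mu/2$, so it changes a gap by at most $\mu\le d/G_0$. Finally, $d=\kappa\iota/\lambda\ge\kappa\iota/2$. Thus \eqref{eq:fail} holds with $c=\kappa/G_0$, which depends only on $\PP$. \qed

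\end{document}
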